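# Covert Best Arm Identification in Batches: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the bounds of Chang and Bloch on the exponent of covert best arm identification in Gaussian bandits. The main step is an elementary lemma that collects a prescribed number of samples from each arm within a prescribed divergence budget. Covertness then follows by adding budgets, and the confidence level follows from the Gaussian tail bound at fixed sample sizes. One policy achieves the exponent on all instances, and it is covert over an infinite horizon at every confidence level. The converse for convergent policies follows from a comparison with one deterministic time.**

## I. Introduction

In fixed-confidence best arm identification, a player samples arms until she can name the one with the largest mean, with error probability below $\delta$. The optimal expected number of samples is of order $\log(1/\delta)$, and the track-and-stop algorithm attains the optimal constant [3]. Chang and Bloch [1] added the requirement that the sampling be hard for an observer to detect. As in covert communication [4], [5], a square-root law appears: the expected time becomes of order $\log^2(1/\delta)$. They gave an achievable constant and a matching converse for convergent policies.

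The policy of [1] recomputes its sampling distribution after every pull. Its analysis needs time-uniform deviation inequalities, convergence times for three running estimates, and continuity of the optimal allocation. It also needs a tail bound on the stopping time, stated there without proof, from which covertness is deduced. The longer version [2] replaces the expected stopping time by a quantile and relies on Freedman's inequality. The proof below needs none of these tools. It fixes the sample sizes and the divergence budget of each batch and lets only the duration be random, so that confidence and covertness hold by construction.

Several ingredients come from earlier work. Sparse randomized pulls are used in [1], and the divergence estimates are of a kind standard in covert communication [4], [5]. Lo and Bloch [6] also bound the observer's divergence by an expected sum of one-step costs. Following a pilot experiment with an optimized one goes back to Kiefer and Sacks [7], and appears for bandits without covertness in [8]–[10]. Our schedule of a pilot, a capped main batch and a uniform fallback is closest to that of Jin et al. [9], and our test statistic is the Gaussian one of [3]. The converse combines change of measure with single-letterization, as in [1]. What we add is the reduction to batches through Lemma 5 and the comparison (16).

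## II. Notation

A bandit $\nu=\{\nu_0,\dots,\nu_K\}$ has a null arm $0$ and $K\ge2$ effective arms. The class of bandits with unit-variance Gaussian arms is $\mathcal E_{\mathcal N}$. We write $\mu=(\mu_1,\dots,\mu_K)$ for the means of the effective arms of $\nu$, and $i^*(\nu)$ for the set of effective arms of largest mean. The vector $T(n)=(T_1(n),\dots,T_K(n))$ counts their pulls up to time $n$.

The integers from $a$ to $b$ form the set $[a;b]$, the all-ones vector is $\mathbf 1$, and $|w|\triangleq\sum_a w_a$ for $w\in[0,\infty)^K$. A distribution on $[0;K]$ is identified with the vector $p$ of its masses on $[1;K]$, so that $|p|\le1$. Relative entropy is $D(\cdot\|\cdot)$, and $\chi_2(f\|g)\triangleq\int(f-g)^2/g$. (The definition of $\chi_2$ printed in [1] has a stray factor, which is absent in [2].)

We put $L\triangleq\log(1/\delta)$. Landau symbols refer to $\delta\to0$ with the other parameters fixed. We repeatedly use the tail bound $\mathbb P(\mathcal N(0,1)\ge x)\le e^{-x^2/2}$ for $x\ge0$.

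## III. Problem Formulation

The model is that of [1]. An agent (Alice) faces an unknown bandit $\nu\in\mathcal E_{\mathcal N}$, whose null arm is always $\mathcal N(0,1)$. An adversary (Willie) observes a bandit $q\in\mathcal E_{\mathcal N}$ that Alice knows. At each time $t\ge1$, Alice draws an arm $A_t$ from a distribution $\pi_t$ determined by her past arms and rewards. She then sees $X_t\sim\nu_{A_t}$, while Willie sees $Z_t\sim q_{A_t}$.

For each $\delta\in(0,1)$, a policy $\lambda$ specifies the control $\{\pi_t\}_{t\ge1}$, a stopping time $\tau$, and a decision $\psi\in[1;K]$ made at time $\tau$. Write $D_n\triangleq D(P_{Z^n}\|q_0^{\otimes n})$, a deterministic number that depends on $\nu$ and $\delta$. For $\eta>0$, the class $\Lambda(\eta)$ consists of the policies such that, for every $\nu$,

$$\mathbb P_\nu\big(\tau<\infty,\ \psi\notin i^*(\nu)\big)<\delta, \tag{1}$$

$$\lim_{\delta\to0}\mathbb P_\nu\big(D_n<\eta\text{ for all }n\le\tau\big)=1. \tag{2}$$

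As in [1], performance is measured at instances with a single best arm, which we label $1$ in the analysis.

**Definition 1** (Exponent). *The exponent of $\lambda$ and the optimal exponent are*

$$\gamma_{\nu,q}(\lambda)\triangleq\liminf_{\delta\to0}\frac{L}{\sqrt{\mathbb E_\nu[\tau]}},\qquad \gamma^*_{\nu,q}\triangleq\sup_{\lambda\in\Lambda(\eta)}\gamma_{\nu,q}(\lambda).$$

Let $\mathcal E_{\rm Alt}(\nu)\triangleq\{\nu':1\notin i^*(\nu')\}$. For $w\in[0,\infty)^K$, with the convention $1/0=\infty$, define

$$I(w)\triangleq\inf_{\nu'\in\mathcal E_{\rm Alt}(\nu)}\sum_{a=1}^K w_aD(\nu_a\|\nu'_a)=\min_{j\ne1}\frac{(\mu_1-\mu_j)^2}{2(1/w_1+1/w_j)}. \tag{3}$$

To check this well-known equality, recall that $D(\nu_a\|\nu_a')=(\mu_a-\mu_a')^2/2$. Making $\mu_j'>\mu_1'$ requires moving these two means by more than $\mu_1-\mu_j$ in total, and the Cauchy–Schwarz inequality gives the infimum of the cost. Define also

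$$U_w\triangleq\sum_{a=1}^K w_a\Big(\frac{q_a}{q_0}-1\Big),\qquad Q(w)\triangleq\mathbb E_{q_0}[U_w^2].$$

The function $I$ is nondecreasing and homogeneous of degree one. The function $Q$ is a quadratic form, and $Q(\bar P)=\chi_2(\sum_a\bar P(a)q_a\|q_0)$ for a distribution $\bar P$ on $[1;K]$. The constant of interest is

$$\Gamma\triangleq\sqrt{2\eta}\,\sup_{\bar P}\frac{I(\bar P)}{\sqrt{Q(\bar P)}}, \tag{4}$$

where $\bar P$ ranges over distributions on $[1;K]$ with full support, since $I$ vanishes at the others. If no mixture of $q_1,\dots,q_K$ equals $q_0$, the ratio is continuous on the whole simplex, and (4) is the maximum that appears in [1].

The two theorems below are numbered as in [1].

**Theorem 2.** *Suppose that no mixture of $q_1,\dots,q_K$ equals $q_0$. There is a policy $\lambda\in\Lambda(\eta)$ such that, for every $\nu\in\mathcal E_{\mathcal N}$ with a single best arm, $\tau$ is almost surely finite and*

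$$\gamma^*_{\nu,q}\ge\gamma_{\nu,q}(\lambda)\ge\Gamma.$$

*Moreover, this policy satisfies $\sup_nD_n<\eta$ for every $\delta$ and every $\nu\in\mathcal E_{\mathcal N}$.*

Following [1], call a policy *almost surely convergent* if there are a constant $C$ and, for each $\delta$, a deterministic distribution $p$ such that $\pi_t=p$ almost surely for all $t\ge CL$.

**Theorem 3.** *Every almost surely convergent $\lambda\in\Lambda(\eta)$ satisfies $\gamma_{\nu,q}(\lambda)\le\Gamma$.*

The constant has a simple meaning. To reach confidence $\delta$, Alice needs a vector $m$ of sample sizes with $I(m)\approx L$. Scattering these pulls over $n$ steps gives Willie a divergence of about $Q(m)/(2n)$, so she needs $n\approx Q(m)/(2\eta)$. Minimizing over $m$ gives $n\approx L^2/\Gamma^2$.

## IV. Proof of Theorem 2

The divergence created by one pull drawn from $p$ is

$$d(p)\triangleq D\Big((1-|p|)q_0+\sum_{a=1}^Kp_aq_a\,\Big\|\,q_0\Big).$$

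The following standard estimates are proved in Appendix A. This section uses only (5).

**Lemma 4.** *There is a constant $c$, depending only on $q$, such that for every policy, every $n\ge1$ and every $p$,*

$$D_n\le\mathbb E_\nu\sum_{t=1}^nd(\pi_t),\qquad d(p)\le\frac{Q(p)}{2(1-|p|)}\ \text{ if }|p|<1, \tag{5}$$

$$D_n\ge n\,d\big(\mathbb E_\nu[T(n)]/n\big),\qquad Q(p)\le2d(p)+c\,d(p)^{3/2}. \tag{6}$$

Given a vector $m$ of positive integers and a budget $b>0$, set

$$\rho\triangleq1+\sum_{a=1}^Km_a^{-1/2},\qquad \ell\triangleq|m|+\frac{\rho\,Q(m)}{2b}.$$

The procedure $\mathrm{Collect}(m,b)$ draws arms independently from the distribution $m/\ell$ until every effective arm $a$ has been pulled at least $m_a$ times. It returns the vector $Y$, where $Y_a$ is the average of the first $m_a$ rewards that it obtained from arm $a$.

**Lemma 5.** *The $Y_a$ are independent, with $Y_a\sim\mathcal N(\mu_a,1/m_a)$. The duration $S$ of the procedure satisfies*

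$$\mathbb E[S]\le\rho|m|+\frac{\rho^2Q(m)}{2b},\qquad \mathbb E[S]\,d(m/\ell)\le b. \tag{7}$$

*Proof.* The arms are drawn without looking at the rewards, which gives the law of $Y$.

The time $V_a$ of the $m_a$th pull of arm $a$ is a sum of $m_a$ independent geometric variables of mean $\ell/m_a$. It has mean $\ell$ and variance at most $\ell^2/m_a$. Hence

$$\mathbb E[S]=\mathbb E\big[\max_aV_a\big]\le\ell+\sum_a\mathbb E|V_a-\ell|\le\rho\ell,$$

which is the first bound. If $Q(m)=0$, then $d(m/\ell)=0$. Otherwise $|m|<\ell$, and (5) gives

$$\mathbb E[S]\,d(m/\ell)\le\rho\ell\cdot\frac{Q(m)}{2\ell(\ell-|m|)}=b.\qquad\blacksquare$$

We now describe the policy. The lead of the largest coordinate of $y\in\mathbb R^K$, measured in standard deviations, is

$$z(m,y)\triangleq\max_i\min_{j\ne i}\frac{y_i-y_j}{\sqrt{1/m_i+1/m_j}}. \tag{8}$$

By (3), $z(m,\mu)=\sqrt{2I(m)}$. Let $s\triangleq\lceil\sqrt{2\log(K/\delta)}\rceil$, so that $s\ge2$ and $s^2=(2+o(1))L$.

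> **Algorithm 1: Covert identification in batches**
>
> **Input:** $\delta,\eta,q$. For rounds $r=1,2,\dots$:
>
> 1. If $r\ne2$, set $m^{(r)}:=s^r\mathbf 1$ and $b_r:=\eta2^{-r}/s$.
> 2. If $r=2$, set $b_2:=\eta(1-1/s)$. Let $m^{(2)}$ be the lexicographically first minimizer of $Q$ over the finite set
> $$\mathcal M:=\big\{m\in[s;s^3]^K:\ z(m,Y^{(1)})\ge s+s^{3/4}\big\},$$
> or $s\mathbf 1$ if $\mathcal M$ is empty.
> 3. Set $Y^{(r)}:=\mathrm{Collect}(m^{(r)},b_r)$.
> 4. If $z(m^{(r)},Y^{(r)})>s+r$, stop and output $\psi:=\arg\max_aY_a^{(r)}$.

Round 1 is a pilot, round 2 does almost all the work, and the later rounds are rarely needed. Let $S_r$ be the duration of round $r$. In the analysis we let the rounds continue after $\tau$, so that all of them are defined. Lemma 5 applies to each round conditionally on the earlier ones.

### A. Confidence Analysis

Fix any $\nu$, an arm $j\in i^*(\nu)$, and an effective arm $i\notin i^*(\nu)$. To output $i$ in round $r$, the ratio in (8) for the pair $(i,j)$ must exceed $s+r$. Given the earlier rounds, this ratio is Gaussian with negative mean and unit variance. The error probability is therefore at most

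$$K\sum_{r\ge1}e^{-(s+r)^2/2}\le Ke^{-s^2/2}\sum_{r\ge1}e^{-r}<\delta.$$

### B. Divergence Analysis

By (5) and (7), for all $\nu$, $\delta$ and $n$,

$$D_n\le\mathbb E_\nu\sum_{t\ge1}d(\pi_t)\le\sum_{r\ge1}b_r=\eta\Big(1-\frac1{4s}\Big).$$

Thus $\sup_nD_n<\eta$, and (2) holds. If Alice instead pulls only the null arm after $\tau$, the sum over $t$ can only decrease.

### C. Characterization of Exponent

Fix $\nu$ with single best arm $1$. Say that round $r$ *fails* if $z(m^{(r)},Y^{(r)})\le s+r$. Whenever

$$z(m^{(r)},\mu)\ge s+r+\sqrt{rs}, \tag{9}$$

the conditional probability of failure is at most $Ke^{-rs/2}$. Indeed, failure then requires the ratio in (8) for some pair $(1,j)$ to fall at least $\sqrt{rs}$ below its mean.

*Rounds $r\ne2$.* The left side of (9) equals $s^{r/2}z(\mathbf 1,\mu)$, and the right side is at most $3rs$. For each $\delta$, (9) therefore holds for all large $r$, so $\tau<\infty$ almost surely. For small $\delta$ it holds for all $r\ge3$, because $s^{r/2}/(rs)\ge\sqrt s\,2^{(r-3)/2}/r$ tends to infinity uniformly in $r\ge3$. Each of these rounds is independent of the earlier ones, and (7) gives

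$$\mathbb E_\nu[S_r]\le c'\,2^rs^{2r+1}\qquad(r\ne2), \tag{10}$$

where $c'$ depends only on $K$, $q$ and $\eta$.

*Round 2.* The event $G\triangleq\{\|Y^{(1)}-\mu\|_\infty\le s^{-1/3}\}$ satisfies $\mathbb P_\nu(G^c)\le2Ke^{-s^{1/3}/2}$. On $G$, each gap $Y_1^{(1)}-Y_j^{(1)}$ equals $(1+O(s^{-1/3}))(\mu_1-\mu_j)$. Hence, for small $\delta$ and uniformly in $m$,

$$z(m,Y^{(1)})=\big(1+O(s^{-1/3})\big)\,z(m,\mu)\quad\text{on }G. \tag{11}$$

Fix any $w$ with $I(w)>1$, and let $m^\circ_a\triangleq\lceil Lw_a\rceil$. For small $\delta$ we have $m^\circ\in[s;s^3]^K$ and

$$z(m^\circ,\mu)\ge\sqrt{2L\,I(w)}=(1+o(1))\,s\sqrt{I(w)}.$$

By (11), $m^\circ\in\mathcal M$ on $G$ for small $\delta$. This has two consequences on $G$.

First, $\mathcal M$ is nonempty, so $m^{(2)}\in\mathcal M$. Then (11) gives $z(m^{(2)},\mu)\ge s+s^{3/4}-O(s^{2/3})$, so (9) holds for $r=2$.

Second, $Q(m^{(2)})\le Q(m^\circ)=L^2Q(w)+O(L)$. In round 2 we always have $\rho\le1+K/\sqrt s$, $|m^{(2)}|\le Ks^3=o(L^2)$ and $b_2\to\eta$. Therefore (7) gives

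$$\mathbb E_\nu[S_2\mid Y^{(1)}]\le\Big(\frac{Q(w)}{2\eta}+o(1)\Big)L^2\quad\text{on }G. \tag{12}$$

Off $G$, the same conditional expectation is $O(s^6)$, since $m_a^{(2)}\le s^3$.

*Total time.* We have

$$\tau\le S_1+S_2+\sum_{r\ge2}S_{r+1}\,1(\text{round }r\text{ fails}).$$

Taking expectations and using (10) and (12), for small $\delta$,

$$\mathbb E_\nu[\tau]\le\Big(\frac{Q(w)}{2\eta}+o(1)\Big)L^2+O(s^3)+O(s^7)\,\mathbb P_\nu(G^c)+2Kc's^3\sum_{r\ge2}\big(2s^2e^{-s/2}\big)^r. \tag{13}$$

The second term accounts for round 1, and the third for rounds 2 and 3 on $G^c$. The last three terms are all $o(L^2)$.

Now take $w=\kappa\bar P/I(\bar P)$, with $\kappa>1$ and $\bar P$ of full support. Then

$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{L^2}\le\frac{\kappa^2Q(\bar P)}{2\eta\,I(\bar P)^2}.$$

The policy depends on neither $\kappa$ nor $\bar P$. Letting $\kappa\downarrow1$ and optimizing over $\bar P$ gives $\gamma_{\nu,q}(\lambda)\ge\Gamma$. $\blacksquare$

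## V. Proof of Theorem 3

We use the standard change-of-measure inequality [11, Lemma 1]. For two instances $\nu,\nu'$, a bounded stopping time $\sigma$, and an event $E$ determined by Alice's history at time $\sigma$,

$$\sum_{a=1}^K\mathbb E_\nu[T_a(\sigma)]\,D(\nu_a\|\nu_a')\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big). \tag{14}$$

Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

We may assume that $\Gamma<\infty$ and that $\mathbb E_\nu[\tau]<\infty$ for small $\delta$, since otherwise the claim is trivial. Let $h$ be the largest integer such that $D_n<\eta$ for all $n\le h$. If there is no largest one, take any $h$ with $\mathbb P_\nu(\tau>h)\le\delta$. By (2), $\mathbb P_\nu(\tau\le h)\to1$.

Put $\sigma\triangleq\min(\tau,h)$ and $E\triangleq\{\tau\le h,\ \psi=1\}$. By (1), $\mathbb P_\nu(E)\to1$, while $\mathbb P_{\nu'}(E)<\delta$ for all $\nu'\in\mathcal E_{\rm Alt}(\nu)$. Taking the infimum over $\nu'$ in (14) yields

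$$I\big(\mathbb E_\nu[T(\sigma)]\big)\ge(1-o(1))L. \tag{15}$$

We next replace $\sigma$ by a deterministic time. Let $t_0\triangleq\lceil CL\rceil$ and $N\triangleq\min\big(h,\ t_0+\lceil\mathbb E_\nu[\tau]\rceil\big)$. For every effective arm $a$,

$$\mathbb E_\nu[T_a(\sigma)]\le\mathbb E_\nu[T_a(N)]. \tag{16}$$

If $N=h$, this holds because $\sigma\le h$. Otherwise, since $\pi_t=p$ for $t>t_0$ and the event $\{\sigma\ge t\}$ is determined before time $t$,

$$\mathbb E_\nu[T_a(\sigma)]\le\mathbb E_\nu[T_a(t_0)]+p_a\sum_{t>t_0}\mathbb P_\nu(\sigma\ge t)\le\mathbb E_\nu[T_a(t_0)]+p_a(N-t_0)=\mathbb E_\nu[T_a(N)].$$

Let $w\triangleq\mathbb E_\nu[T(N)]$. By (15) and (16), $I(w)\ge(1-o(1))L$, and in particular $N\ge1$ for small $\delta$. Since $N\le h$, the first bound in (6) gives $d(w/N)<\eta/N$. Using (4), homogeneity, and the second bound in (6),

$$(1-o(1))\frac{2\eta L^2}{\Gamma^2}\le\frac{2\eta\,I(w)^2}{\Gamma^2}\le Q(w)=N^2Q(w/N)\le2\eta N+c\,\eta^{3/2}\sqrt N.$$

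Hence $N\ge(1-o(1))L^2/\Gamma^2$. As $N\le\mathbb E_\nu[\tau]+CL+2$, the same lower bound holds for $\mathbb E_\nu[\tau]$, and so $\gamma_{\nu,q}(\lambda)\le\Gamma$. $\blacksquare$

## Appendix A: Proof of Lemma 4

*Bounds on $D_n$.* The chain rule gives $D_n=\sum_{t\le n}\mathbb E_\nu D(P_{Z_t|Z^{t-1}}\|q_0)$. Given the entire past of both parties, $Z_t$ follows the mixture with weights $\pi_t$. The $t$th term is therefore $\mathbb E_\nu\,d(\mathbb E_\nu[\pi_t\mid Z^{t-1}])$. Since $d$ is convex, this lies between $d(\mathbb E_\nu[\pi_t])$ and $\mathbb E_\nu\,d(\pi_t)$. Summing gives the upper bound. The lower bound follows from convexity once more, because $\sum_{t\le n}\mathbb E_\nu[\pi_t]=\mathbb E_\nu[T(n)]$.

*Bounds relating $d$ and $Q$.* Let $\varphi(u)\triangleq(1+u)\log(1+u)-u$. The mixture with weights $p$ has density $1+U_p>0$ with respect to $q_0$, and $\mathbb E_{q_0}[U_p]=0$. Hence $d(p)=\mathbb E_{q_0}[\varphi(U_p)]$. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=1/(1+u)$.

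For $u\ge-|p|>-1$, we have $\varphi''(u)\le1/(1-|p|)$, so $\varphi(u)\le u^2/(2(1-|p|))$. Since $U_p\ge-|p|$, this completes the proof of (5).

For $u>-1$, we have $\varphi''(u)\ge1-u$, so $\varphi(u)\ge u^2/2-u^3/6$. Thus

$$Q(p)\le2d(p)+\tfrac13\,\mathbb E_{q_0}|U_p|^3.$$

The Gaussian likelihood ratios $q_a/q_0$ have finite moments of all orders. On the finite-dimensional span of the functions $q_a/q_0-1$, the $L^3(q_0)$ and $L^1(q_0)$ norms are therefore equivalent. Pinsker's inequality gives $\mathbb E_{q_0}|U_p|\le\sqrt{2d(p)}$, so the last term is at most $c\,d(p)^{3/2}$. This completes the proof of (6). $\blacksquare$
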